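\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\Y}{\mathbf Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\M}{\mathrm M_n}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\vep}{\varepsilon}

\title[Sharp thresholds for Gaussian fluctuations]{Sharp Thresholds for Gaussian Fluctuations of Sample Covariance Matrices with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friesen, L\"owe and Stolz (2013) proved a CLT for traces of powers of $\W_n=\frac1n\Y_n\Y_n^*$, and diagonalized the covariance by Chebyshev polynomials, when the entries of $\Y_n$ fall into independent classes of size $n^{o(1)}$. We determine how large the classes may be. Both dimensions of $\Y_n$ are of order $n$, the entries are centered with common variance and bounded moments, and the dependence inside a class is arbitrary. Suppose that each class has a bounded number of entries in any row or column. Then polynomial statistics are asymptotically Gaussian (possibly degenerate) for classes of size $O(n^{1-\delta})$, $\delta>0$. If dependent pairs within rows and columns are sufficiently rare, the Chebyshev polynomials diagonalize the fluctuations for classes of size $o(n^{2/3})$. Examples show that neither growth condition can be relaxed.
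\end{abstract}

\maketitle

\section{Introduction}

Let $\Y_n=(a_n(p,q))$ be an $s(n)\times t(n)$ matrix of complex random variables, and let
$$\W_n=\frac1n\Y_n\Y_n^*$$
be its sample covariance matrix. Throughout, the entries are centered, have variance $\sigma^2>0$, and satisfy
\begin{equation}\label{mom}
\sup_n\max_{p,q}\E|a_n(p,q)|^k<\infty\qquad\text{for every }k.
\end{equation}
The dimensions satisfy
\begin{equation}\label{dim}
\kappa_n:=s(n)/n\to\kappa\in(0,\infty),\qquad \mu_n:=t(n)/n\to\mu\in(0,\infty).
\end{equation}

For independent entries, two facts describe the fluctuations of the spectrum around the Mar\v cenko-Pastur law. The centered traces of the powers of $\W_n$ are asymptotically Gaussian (Jonsson \cite{J}). The traces of shifted Chebyshev polynomials in $\W_n$ are asymptotically independent (see Cabanal-Duvillard \cite{CD} and Kusalik, Mingo and Speicher \cite{KMS}).

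Now let the entries be grouped into independent classes, with no restriction on the joint law inside a class. Hofmann-Credner and Stolz \cite{HS} showed that the Mar\v cenko-Pastur law survives for classes of size almost $n$, provided that they are well spread over the rows and columns. Friesen, L\"owe and Stolz \cite{FLS}, building on the work of Schenker and Schulz-Baldes \cite{SSB} on Wigner matrices, extended both facts about fluctuations to this model, for classes of size $n^{o(1)}$.

Other CLTs for dependent entries use information on the joint law that is not available here. In \cite{BS,NY} the columns are independent linear images of vectors with independent coordinates; see \cite{YZ} for more general dependence within a column. Chatterjee's second order Poincar\'e inequalities \cite{Ch2} allow strong correlations, but apply to smooth functions of Gaussian variables. Erd\H os and Lee \cite{EL} recently proved a mesoscopic CLT for Hermitian matrices in which an entry may depend on $n^{1/2-\delta}$ others. They assume summable cumulants and a nondegenerate covariance, which rules out, for instance, repeated entries.

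In this paper we find the range of validity of both facts in the model of \cite{FLS}, and the two ranges differ. The picture is simplest when no two entries of a class share a row or a column. If $b$ is the largest class size, then:
\begin{itemize}
\item polynomial statistics are asymptotically Gaussian if $b=O(n^{1-\delta})$ for some $\delta>0$;
\item the Chebyshev polynomials diagonalize the fluctuations if $b=o(n^{2/3})$;
\item the variance formula of \cite{FLS}, a sum over a dihedral group, remains valid if $b=o(n^{1/2})$. Between $n^{1/2}$ and $n^{2/3}$ one has to sum over the symmetric group instead.
\end{itemize}
Each condition is sharp, in the sense that there are counterexamples at its boundary. We also treat classes that meet a row or column up to $\rho$ times. For polynomials of degree $k$, the Gaussian approximation then holds if $b\rho^{k-1}=O(n^{1-\delta})$, and it can fail if $b\rho^{k-1}$ is of order $n$.

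The approach of \cite{FLS,SSB} is to show that the higher cumulants tend to zero. For $b\ge n^{1/2}$ they need not: the third cumulant of $\tr\W_n$ can be of order $b^2/n$. We use Stein's method instead, in the spirit of \cite{Ch1,Ch2,NPR}. For the covariances we keep the combinatorial objects of \cite{FLS,KMS,SSB}, but we approximate each trace in $L^2$. A crossing saves a factor $b/n$, much as in the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite{BBH}. In a second moment it does so twice, against a main term of size at most $b$. This leaves $b^3/n^2$ and explains the exponent $2/3$.

Section \ref{results} states the results. Section \ref{resampling} collects the probabilistic tools, and Section \ref{differences} proves the Gaussian approximation. The covariances are treated in Sections \ref{partitions}--\ref{chebyshev}. Section \ref{smooth} deals with smooth test functions, and Section \ref{examples} contains the counterexamples.

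\section{Set-up and main results}\label{results}

Write $[n]=\{1,\ldots,n\}$. Let $\sim_n$ be an equivalence relation on $[s(n)]\times[t(n)]$ with classes $\mathcal C_1,\ldots,\mathcal C_N$. Besides \eqref{mom} and \eqref{dim}, our standing assumption is that the vectors
$$\xi_i:=(a_n(p,q))_{(p,q)\in\mathcal C_i},\qquad i\in[N],$$
are independent. We use three parameters from \cite{FLS}:
\begin{itemize}
\item $\beta_0(n)$ is the number of ordered pairs of distinct equivalent positions that share a row, or the corresponding number for columns, whichever is larger;
\item $\beta_2(n)$ is the largest size of a class;
\item $\beta_3(n)$ is the largest number of elements of one class in one row or column.
\end{itemize}
We often drop $n$ from the notation. We put $X^\circ:=X-\E X$, and $\dW$ is the $1$-Wasserstein distance.

Let $T_k$ be the monic Chebyshev polynomials, $T_k(z+z^{-1})=z^k+z^{-k}$ for $k\ge1$. Define
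$$\Gamma_{k,n}(x):=\sigma^{2k}(\kappa_n\mu_n)^{k/2}\,T_k\Big(\frac{x/\sigma^2-\kappa_n-\mu_n}{\sqrt{\kappa_n\mu_n}}\Big),
\qquad \Theta_k:=\big(\tr\Gamma_{k,n}(\W_n)\big)^\circ .$$
For $t(n)=n$ these are the polynomials of \cite{FLS}, with $\kappa_n$ in place of its limit. The distinction matters because the variances may be unbounded.

View the positions $(p,q)$ as the edges of the complete bipartite graph on the rows and columns. A \emph{circuit} of length $2k$ is a closed walk $P$ of $2k$ steps that starts at a row. We write $P_l$ for the edge used in step $l$, and read $l$ modulo $2k$. Then
\begin{equation}\label{trace}
\tr\W^k=\frac1{n^k}\sum_P a(P),\qquad a(P):=\prod_{l=1}^k a(P_{2l-1})\overline{a(P_{2l})}.
\end{equation}
For $k\ge2$ let $\mathcal R_k$ be the set of circuits of length $2k$ whose steps lie in $2k$ different classes. Let $\mathcal R_1$ be the set of all circuits of length $2$. Put
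$$Z_k:=\frac1{n^k}\sum_{P\in\mathcal R_k}a(P)^\circ,\qquad V_n(k):=\Var Z_k .$$
Reversing circuits shows that $Z_k$ is real. The variables $Z_1,Z_2,\ldots$ are uncorrelated, since a product of summands from two of them always contains a centered factor that is independent of the rest. For the same reason, when $k\ge2$,
\begin{equation}\label{V}
V_n(k)=\frac1{n^{2k}}\sum_{g\in\operatorname{Sym}(2k)}\ \sum_{\substack{P,P'\in\mathcal R_k\\ P_l\sim_nP'_{g(l)}\ \forall l}}\E\big(a(P)a(P')\big).
\end{equation}
Let $U_n(2k)$ be the same expression with $g$ restricted to the dihedral group of the $2k$-cycle, and let $U_n(2):=V_n(1)$. These are the variances found in \cite{FLS}.

The hypothesis of \cite{FLS} is $\beta_2=O(n^\vep)$ for all $\vep>0$. For the diagonalization they also need $\beta_0\beta_2^\eta=o(n^2)$ for all $\eta>0$. Our main result consists of three estimates that hold without any growth condition.

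\begin{theorem}\label{main}
Under the standing assumptions, for every $k\ge1$ and $\vep>0$ there is a constant $C$, independent of $n$, with the following properties.
\begin{itemize}
\item[(a)] For every real polynomial $f$ of degree at most $k$ with coefficients in $[-1,1]$,
$$\dW\Big((\tr f(\W_n))^\circ,\ \mathcal N\big(0,\Var\tr f(\W_n)\big)\Big)\le Cn^\vep\,\frac{\beta_2\beta_3^{k-1}}{n}.$$
\item[(b)] $\displaystyle \E(\Theta_k-Z_k)^2\le C\beta_3^{4k}\Big(\frac{\beta_2}{n}+\frac{\beta_2^3}{n^2}+\frac{\beta_0\beta_2}{n^2}\Big).$
\item[(c)] $V_n(k)\le C\beta_3^{4k}\beta_2$ and $|V_n(k)-U_n(2k)|\le C\beta_3^{2k}\beta_2^2/n$.
\end{itemize}
\end{theorem}

\begin{cor}\label{cor}~
\begin{itemize}
\item[(a)] If $\beta_2=O(n^{1-\delta})$ for some $\delta>0$ and $\beta_3=O(n^\vep)$ for all $\vep>0$, then the distance in Theorem \ref{main}(a) tends to zero for every real polynomial $f$.
\item[(b)] Suppose that
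\begin{equation}\label{cond}
\beta_3^\eta\,(\beta_2^3+\beta_0\beta_2)=o(n^2)\qquad\text{for all }\eta>0 .
\end{equation}
Then, for every $k$ and uniformly for $u$ in bounded subsets of $\mathbb R^k$,
$$\dW\Big(\sum_{j\le k}u_j\Theta_j,\ \mathcal N\Big(0,\sum_{j\le k}u_j^2V_n(j)\Big)\Big)\to0 .$$
For any finite set of indices $j$ with $\liminf_nV_n(j)>0$, the variables $\Theta_j/\sqrt{V_n(j)}$ converge jointly to independent standard Gaussians, and their covariance matrix tends to the identity.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) is immediate. Condition \eqref{cond} forces $\beta_2=o(n^{2/3})$ and $\beta_3=O(n^\vep)$ for all $\vep>0$. So the bounds in Theorem \ref{main}(a) (for small $\vep$) and (b) tend to zero. By the second, the standard deviation of $\sum u_j\Theta_j$ is $(\sum u_j^2V_n(j))^{1/2}+o(1)$. The first then gives the displayed limit. The last assertion follows from the Cram\'er-Wold device and Theorem \ref{main}(b).
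\end{proof}

\begin{remark}
For bounded $\beta_3$, condition \eqref{cond} says that $\beta_2=o(n^{2/3})$ and $\beta_0\beta_2=o(n^2)$. Since $\beta_3\le\beta_2$, the hypotheses of \cite{FLS} imply \eqref{cond}. Under those hypotheses, Theorem \ref{main}(b), (c) also recover $\Cov(\Theta_j,\Theta_k)=\delta_{jk}U_n(2j)+o(1)$. The powers of $\beta_3$ in (b) and (c) have not been optimized.
\end{remark}

\begin{remark}
As in \cite{FLS}, the Gaussians may be degenerate: $\tr\W_n$ is constant for sign matrices. Suppose, however, that the entries are real with nonnegative covariances, $\beta_2=o(n)$, and $k\ge2$. Then all terms in \eqref{V} are nonnegative, and only $O(\beta_2n^{2k-1})$ circuits lie outside $\mathcal R_k$. The terms with $P'=P$ give $\liminf V_n(k)\ge(\kappa\mu\sigma^4)^k$.
\end{remark}

The next theorem shows that the growth conditions cannot be improved.

\begin{theorem}\label{sharp}
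Each of the following occurs for a real ensemble satisfying the standing assumptions. Here $b=b(n)$ is any sequence of positive integers in the stated range.
\begin{itemize}
\item[(a)] For $b\le n$ with $b=n^{1-o(1)}$: $\beta_2=b$, $\beta_3=1$, and $(\tr\W_n)^\circ$ converges to a centered Poisson variable.
\item[(b)] For $k\ge2$ and $0<\gamma\le\alpha$ with $\alpha+(k-1)\gamma=1$: $\beta_2\asymp n^\alpha$, $\beta_3\asymp n^\gamma$, $\Var\tr\W_n^k\asymp1$, and no subsequence of $(\tr\W_n^k)^\circ$ has a Gaussian limit.
\item[(c)] For $n^{2/3}\le b=o(n)$: $\beta_2\asymp b$, $\beta_3=1$, $\beta_0=0$, and the variances and the correlation of $\Theta_1,\Theta_2$ stay bounded away from zero.
\item[(d)] For $2b^2\le n$: $\beta_2=2b$, $\beta_3=2$, $\beta_0\beta_2\asymp n^2$, and $\Theta_1,\Theta_2$ behave as in (c).
\item[(e)] For $n^{1/2}\le b=o(n)$: $\beta_2\asymp b$, $\beta_3=1$, and $V_n(2)-U_n(4)\ge c\,(1+V_n(2))$ for some $c>0$ and all large $n$.
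\end{itemize}
\end{theorem}

Part (b) with $\alpha=\gamma=1/k$ shows that no hypothesis $\beta_2=O(n^\alpha)$, $\alpha>0$, suffices by itself for all powers. Some control of $\beta_3$ is needed in Corollary \ref{cor}(a).

Finally, the Gaussian limit is not confined to polynomials. We do not claim that the power of $\beta_3$ in the following result is optimal.

\begin{theorem}\label{smooththm}
Suppose that $\beta_2\beta_3^2=O(n^{1-\delta})$ for some $\delta>0$. Let $f$ be a real Schwartz function with $\liminf_n\Var\tr f(\W_n)>0$. Then $(\tr f(\W_n))^\circ/\sqrt{\Var\tr f(\W_n)}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

\section{Some facts about resampling}\label{resampling}

Let $\xi=(\xi_1,\ldots,\xi_N)$ have independent coordinates, and let $\xi',\xi''$ be independent copies. For a real function $F=F(\xi)$, let $\Delta_jF$ be $F$ minus the value obtained by replacing $\xi_j$ with $\xi_j'$. Define $\Delta_j''F$ likewise with $\xi_j''$. Let $K^F$ be the $N\times N$ matrix with zero diagonal and entries
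$$K^F_{ij}:=\Delta_i''\Delta_jF\qquad(i\ne j).$$
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\sd$ for the standard deviation.

We use the Efron-Stein inequality $\Var F\le\sum_j\E(\Delta_jF)_+^2$ and its extension to $q\ge2$,
\begin{equation}\label{bblm}
\|(F^\circ)_+\|_q\le\sqrt{3q}\,\Big\|\Big(\sum_j(\Delta_jF)_+^2\Big)^{1/2}\Big\|_q ,
\end{equation}
which is \cite[Theorem 2]{BBLM} combined with Jensen's inequality. Apply \eqref{bblm} to $\pm\Delta_jF$, conditionally on $\xi_j,\xi_j'$. The differences that occur form a column of $K^F$, so
\begin{equation}\label{first}
\big\|\Delta_jF-\E(\Delta_jF\mid\xi_j,\xi_j')\big\|_q\le2\sqrt{3q}\,\big\|\,\|K^F\|\,\big\|_q .
\end{equation}

The following lemma is a discrete second order Poincar\'e inequality. Its proof follows the scheme of \cite{Ch1,Ch2,NPR}, and we include it because we need this particular form. Define the seminorm
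$$\lambda(F):=\|\Lambda_F\|_4,\qquad \Lambda_F:=\max_j|\Delta_jF|+2\|K^F\| .$$

\begin{lemma}\label{stein}
Let $F$ be a sum of $L^4$ functions that each depend on at most $m$ coordinates. Then $\dW(F^\circ,\mathcal N(0,\Var F))\le C_m\lambda(F)$.
\end{lemma}

\begin{proof}
Assume $\E F=0$, and put $\varsigma=\sd F$ and $\lambda=\lambda(F)$. The distance is at most $2\varsigma$, so we may assume $\varsigma>\lambda$. Let $F=\sum_{1\le\#S\le m}F_S$ be the Hoeffding decomposition, and put $G:=\sum_SF_S/\#S$. For any square integrable $U,U'$ one has
\begin{equation}\label{dirichlet}
\frac12\sum_j\E(\Delta_jU\,\Delta_jU')=\sum_S\#S\;\E(U_SU'_S).
\end{equation}

We first show that $\lambda(G)\le C_m\lambda$. The differences of $\E(F\mid\xi_i,i\in S)$ vanish unless their indices lie in $S$. In that case they are obtained from those of $F$ by integrating out $(\xi_i)_{i\notin S}$. By Jensen's inequality, this operation does not increase $\lambda$. For $0<\theta\le1$, the function $\sum_S\theta^{\#S}F_S$ is an average of such conditional expectations. Finally, $G$ is a linear combination of these functions for $\theta=1/m,2/m,\ldots,1$, with coefficients that depend only on $m$, since a Vandermonde matrix is invertible.

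Next let $Q(U):=\sum_j(\Delta_jU)^2$, a function of the independent pairs $(\xi_i,\xi_i')$. Replace the $i$-th pair by a fresh copy with first component $\xi_i''$. For $j\ne i$ this turns $\Delta_jU$ into $\Delta_jU-K^U_{ij}$. So $Q(U)$ decreases by at most
$$(\Delta_iU)^2+2\sum_jK^U_{ij}\Delta_jU .$$
As a vector indexed by $i$, this has Euclidean norm at most $\Lambda_U\sqrt{Q(U)}$. Efron-Stein gives
$$\Var Q(U)\le\E\big(\Lambda_U^2Q(U)\big)\le\lambda(U)^2\big(\E Q(U)+\sd Q(U)\big),$$
and therefore $\sd Q(U)\le\lambda(U)\sqrt{\E Q(U)}+\lambda(U)^2$. For $U\in\{F,F+G,F-G\}$ we have $\E Q(U)\le8m\varsigma^2$ by \eqref{dirichlet}, whence
\begin{equation}\label{Q}
\sd Q(U)\le C_m\lambda\varsigma,\qquad\|Q(U)\|_2\le C_m\varsigma^2 .
\end{equation}

Let $h$ be $1$-Lipschitz, with mean $\bar h$ under $\mathcal N(0,\varsigma^2)$. Stein's equation $\varsigma^2\varphi'(x)-x\varphi(x)=h(x)-\bar h$ has a solution with $\|\varphi'\|_\infty\le1/\varsigma$ and $\|\varphi''\|_\infty\le2/\varsigma^2$ \cite[Lemma 2.4]{CGS}. Put
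$$T:=\frac12\sum_j\Delta_jF\,\Delta_jG=\frac{Q(F+G)-Q(F-G)}8 .$$
By \eqref{dirichlet}, $\E T=\varsigma^2$ and $\E(F\varphi(F))=\frac12\sum_j\E(\Delta_jG\,\Delta_j\varphi(F))$. Taylor's formula yields
$$|\E h(F)-\bar h|\le\frac{\sd T}{\varsigma}+\frac1{2\varsigma^2}\E\big(\max_j|\Delta_jG|\;Q(F)\big).$$
By \eqref{Q} both terms are at most $C_m\lambda$.
\end{proof}

\section{The asymptotic vanishing of first and second differences}\label{differences}

In Sections \ref{differences}--\ref{smooth} we write $b=\beta_2$ and $\rho=\beta_3$, and we take $\sigma=1$, as we may by scaling. The symbol $\lesssim$ hides constants independent of $n$. Note that $1\le\rho\lesssim n$. We write $X\prec x$ if $\|X\|_q\lesssim n^\vep x$ for all $q$ and all $\vep>0$. Such bounds may be multiplied. If they hold uniformly for $O(n^2)$ variables, they also hold for the maximum.

A circuit $P$ of length $2k$ induces a partition of $[2k]$, in which $l$ and $l'$ share a block if $P_l\sim_nP_{l'}$. Let $\M(\pi)$ be the set of circuits that induce $\pi$. For a nonempty set $J$ of blocks of $\pi$, let $\nu_n(\pi,J)$ be the largest number of circuits in $\M(\pi)$ for which the blocks of $J$ lie in prescribed classes.

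We count circuits by choosing their vertices successively. The class of a step is \emph{known} if it is prescribed, or if another step of its block has been chosen. There are three rules.
\begin{itemize}
\item[(R1)] Given one endpoint of a step, there are at most $\rho$ choices for the other if the class is known, and $O(n)$ choices otherwise.
\item[(R2)] A step of known class can be placed in at most $b$ ways, even if neither endpoint is given. Its direction is fixed by its parity.
\item[(R3)] A step whose endpoints are both given costs nothing.
\end{itemize}

\begin{lemma}\label{count}
Let $\pi$ have $r$ blocks. Put $\chi=1$ if $\pi$ has a singleton, and $\chi=0$ otherwise. Then
$$\#\M(\pi)\lesssim n^{r+1-\chi}\rho^{2k-r},\qquad \nu_n(\pi,J)\lesssim b\,n^{r-\#J}\rho^{2k}.$$
\end{lemma}

\begin{proof}
Choose one vertex and go around the circuit using (R1). The first step of each block costs $O(n)$, and every other step at most $\rho$. If there is a singleton, let it come last and use (R3). For the second bound, start instead by applying (R2) to a step in a block of $J$.
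\end{proof}

Consider the Hermitian matrix
$$H=\frac1{\sqrt n}\begin{pmatrix}0&\Y\\ \Y^*&0\end{pmatrix}=\sum_{i=1}^NX_i ,$$
where $X_i$ retains the entries that come from $\mathcal C_i$. Then $\tr H^{2k}=2\tr\W^k$. By \eqref{mom}, $a_*:=1\vee\max_{p,q}|a(p,q)|\prec1$. We claim that
\begin{equation}\label{norms}
\max_i\|X_i\|_\HS^2\prec\frac bn,\qquad\max_i\|X_i\|\prec\frac\rho{\sqrt n},\qquad\Big\|\sum_iX_i^2\Big\|\prec\rho,\qquad\|H\|^2\prec\rho .
\end{equation}
The first bound is clear. The next two follow because the norm of a Hermitian matrix is at most its largest absolute row sum, and $O(n\rho)$ walks of two equivalent steps start at any vertex. For the last, only partitions without singletons contribute to $\E\tr\W^q$. These have $r\le q$ blocks, so Lemma \ref{count} gives $\E\|H\|^{2q}\le2\E\tr\W^q\lesssim n\rho^q$ for every integer $q$.

The next lemma is deterministic.

\begin{lemma}\label{words}
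Let $(D_i)_{i\in[N]}$ be Hermitian matrices with disjoint supports such that
$$\|D_i\|_\HS\le\delta,\qquad\|D_i\|\le R,\qquad\Big\|\sum_iD_i^2\Big\|\le L^2,$$
where $0<R\le L$. Let $(D_j')_{j\in[N]}$ be a second family with these properties, and let $\|A_1\|,\ldots,\|A_l\|\le1$. Fix a word $E_1\cdots E_l$ in the two letters $D_i,D_j'$ that contains both. Then the $N\times N$ matrix with $(i,j)$ entry $\tr(A_1E_1\cdots A_lE_l)$ has norm at most $\delta^2L^2R^{l-4}$.
\end{lemma}

\begin{proof}
Read the word cyclically. Suppose first that it consists of a run of $l_1$ letters $D_i$ and a run of $l-l_1$ letters $D_j'$. Then the entry has the form $\tr(U_iU_j')$, where, after relabeling, $U_i=A_1D_i\cdots A_{l_1}D_i$. For a unit vector $u$ we have
$$\Big\|\sum_iu_iU_i\Big\|_\HS\le\delta LR^{l_1-2}.$$
For $l_1=1$ this follows from the disjointness of the supports and $R\le L$. For $l_1\ge2$ write $U_i=A_1D_iS_i$ with $\|S_i\|_\HS\le\delta R^{l_1-2}$, and use that the block row $(D_1,\ldots,D_N)$ has norm at most $L$. The same estimate applies to the $U_j'$, and Cauchy-Schwarz gives the claim.

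Otherwise there are at least four runs, so the cyclic product contains two disjoint factors $D_iAD_j'$ and $D_iA'D_j'$. The modulus of the entry is at most
$$R^{l-4}\,\|D_iAD_j'\|_\HS\,\|D_iA'D_j'\|_\HS .$$
Now $\sum_j\|D_iAD_j'\|_\HS^2=\tr\big(D_iA(\sum_jD_j'^2)A^*D_i\big)\le\delta^2L^2$, and likewise for the sum over $i$. Hence all absolute row and column sums are at most $\delta^2L^2R^{l-4}$, and so is the norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Each term in \eqref{trace} depends on at most $2k$ classes. By Lemma \ref{stein}, and since $\lambda$ is a seminorm, it suffices to show for every $k$ that $F=\tr\W^k$ satisfies $\Lambda_F\prec b\rho^{k-1}/n$.

Build $X_i',X_i''$ from $\xi',\xi''$, and put $D_i=X_i''-X_i$ and $D_j'=X_j'-X_j$. For $i\ne j$,
$$2K^F_{ij}=\tr\big[H^{2k}-(H+D_i)^{2k}-(H+D_j')^{2k}+(H+D_i+D_j')^{2k}\big].$$
This is the sum of the traces of all words of length $2k$ in $H,D_i,D_j'$ that contain both $D_i$ and $D_j'$. By \eqref{norms} we can apply Lemma \ref{words} with $\delta^2\prec b/n$ and $\|H\|\le R=L\prec\sqrt\rho$, the $A$'s being powers of $H/L$. Each word gives a matrix of norm at most $\delta^2L^{2k-2}$. Deleting the diagonal at most doubles the norm. Thus $\|K^F\|\prec b\rho^{k-1}/n$.

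By \eqref{first} it remains to bound $\E(\Delta_jF\mid\xi_j,\xi_j')=h(\xi_j)-h(\xi_j')$, where
$$h(\xi_j)=\frac1{n^k}\sum_P\E(a(P)\mid\xi_j).$$
The sum runs over the circuits that use $\mathcal C_j$ and use no other class exactly once. Such a circuit uses at most $k-1$ other classes. Place a step in $\mathcal C_j$ by (R2), and choose the remaining $2k-2$ vertices by (R1). At most $k-1$ of these choices cost $O(n)$ rather than $\rho$. So there are $O(b\,n^{k-1}\rho^{k-1})$ terms, each of size $O(a_*^{2k})$, and $h(\xi_j)\prec b\rho^{k-1}/n$.
\end{proof}

\section{The covariances: Negligible partitions}\label{partitions}

Call a random variable \emph{negligible} if its second absolute moment is at most a constant times the bound in Theorem \ref{main}(b). A sum of boundedly many negligible variables is negligible.

For $P\in\M(\pi)$ and a block $B$ of $\pi$, let $a_B(P)$ be the product of those factors of $a(P)$ whose steps lie in $B$. Different blocks give independent variables. Writing each as its mean plus its centered part, we get
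$$a(P)^\circ=\sum_{\emptyset\ne J\subseteq\pi}a^J(P),\qquad a^J(P):=\prod_{B\in J}a_B(P)^\circ\prod_{B\notin J}\E a_B(P).$$
Hence
\begin{equation}\label{decomp}
(\tr\W^k)^\circ=\sum_{(\pi,J)}\frac1{n^k}\sum_{P\in\M(\pi)}a^J(P).
\end{equation}
Since the entries are centered, we may assume that $J$ contains all singletons of $\pi$.

The expectation $\E(a^J(P)\overline{a^J(P')})$ is bounded by \eqref{mom}. It vanishes unless the blocks of $J$ occupy the same set of classes in $P$ and in $P'$. So for every $\mathcal A\subseteq\M(\pi)$ and all deterministic weights $|w(P)|\le1$,
\begin{equation}\label{L2}
\E\Big|\frac1{n^k}\sum_{P\in\mathcal A}w(P)a^J(P)\Big|^2\lesssim\frac{\#\mathcal A\cdot\nu_n(\pi,J)}{n^{2k}} .
\end{equation}
By Lemma \ref{count} the right-hand side is
\begin{equation}\label{basic}
\lesssim\rho^{4k}\,b\,n^{1-\chi-e},\qquad e:=2k-2r+\#J=\sum_{B\in J}(\#B-1)+\sum_{B\notin J}(\#B-2).
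\end{equation}
All summands in $e$ are nonnegative, and $e\ge\#J\ge1$ if $\chi=0$. Thus $\chi+e\ge1$. The terms with $\chi+e\ge2$ are negligible, and two types remain:
\begin{itemize}
\item[(T1)] $J$ is the set of singletons of $\pi$, and all other blocks are pairs;
\item[(T2)] all blocks are pairs, and $J$ consists of one of them.
\end{itemize}
For these, \eqref{basic} equals $\rho^{4k}b$. The sum $Z_m$ is itself of type (T1) for $m\ge2$ and of type (T2) for $m=1$. Therefore
\begin{equation}\label{Zw}
\E\Big|\frac1{n^m}\sum_{P\in\mathcal R_m}w(P)a(P)^\circ\Big|^2\lesssim\rho^{4m}b\qquad\text{if }|w|\le1 .
\end{equation}

Let $(\pi,J)$ be of type (T1) or (T2). Call the steps in the blocks of $J$ \emph{open}, and the remaining blocks \emph{closed pairs}. A closed pair divides the other steps into two cyclic intervals, its \emph{arcs}. Adapting \cite{FLS,SSB}, we call $(\pi,J)$ \emph{crossing} if, for some closed pair, another block meets both arcs or both arcs contain open steps.

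\begin{lemma}\label{cross}
If $(\pi,J)$ is crossing, then
$$\#\M(\pi)\lesssim b\,n^{r-\chi}\rho^{2k},\qquad\nu_n(\pi,J)\lesssim b^2n^{r-\#J-1}\rho^{2k}.$$
Its term in \eqref{decomp} has second moment $O(\rho^{4k}b^3/n^2)$, and so is negligible.
\end{lemma}

\begin{proof}
Let $\{l,l'\}$ be a closed pair as in the definition. Name its arcs $I_1,I_2$ so that $I_2$ contains an open step $l_2$. Then $I_1$ contains a step $l_1$ that is either a singleton or paired with a step of $I_2$.

For the first bound, choose $P_l$ in $O(n^2)$ ways and $P_{l'}$ in at most $b$ ways. Fill in $I_1$ from both ends towards $l_1$. By (R3), the block of $l_1$ costs no factor $n$. Then fill in $I_2$ from both ends towards $l_2$. For type (T1), the singleton $l_2$ saves one more factor $n$. The total is $O(n^2\,b\,n^{r-2-\chi}\rho^{2k})$.

For the second bound, place step $l_2$ by (R2) and fill in $I_2$ from there. The class of $l_1$ is now known. Place it by (R2) and fill in $I_1$. All vertices are then chosen, so the pair $\{l,l'\}$ costs nothing.

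Each count gains a factor $b/n$ over the one used in \eqref{basic}, and \eqref{L2} gives the last assertion.
\end{proof}

\section{The covariances: Contraction of circuits}\label{contraction}

Now let $(\pi,J)$ be non-crossing. Every closed pair has exactly one arc without open steps, its \emph{inner arc}. This arc is a possibly empty union of closed pairs, and it contains their inner arcs. In particular, the two steps of a closed pair have opposite parity. The one that precedes the inner arc is called \emph{initial}.

Say that a closed pair $\{l,l'\}$ is \emph{retraced} by $P$ if $P_l=P_{l'}$. By induction on its length, an inner arc in which all pairs are retraced begins and ends at the same vertex. Call $P\in\M(\pi)$ \emph{regular} if it retraces all closed pairs.

\begin{lemma}\label{irregular}
The circuits that are not regular make a negligible contribution to the term $(\pi,J)$ in \eqref{decomp}.
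\end{lemma}

\begin{proof}
Among the closed pairs that are not retraced, take one, $\{l,l'\}$, with shortest inner arc. That arc returns to its starting vertex. So $P_l$ and $P_{l'}$ are distinct equivalent edges with a common endpoint, and there are at most $\beta_0$ choices for the two together. Fill in the inner arc, and then the other arc from both ends towards an open step. This gives $O(\beta_0\,n^{r-1-\chi}\rho^{2k})$ circuits. By \eqref{L2}, their contribution has second moment $O(\rho^{4k}b\beta_0/n^2)$.
\end{proof}

Let $2m$ be the number of open steps, and let $P$ be regular. Between two consecutive open steps, $P$ makes an even number of steps and returns to the same vertex. So the open steps, read cyclically from the first odd one, form a circuit $\hat P$ of length $2m$. For $m=1$ its two steps use the same edge. Hence type (T1) with $m=1$ has no regular circuits, and we discard it. In all other cases $\hat P\in\mathcal R_m$. Each closed pair contributes $\E|a(P_l)|^2=1$, so
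$$a^J(P)=a(\hat P)^\circ .$$

\begin{lemma}\label{regular}
If $i$ of the $k-m$ initial steps are even, then the regular circuits contribute $\kappa_n^i\mu_n^{k-m-i}Z_m$ to \eqref{decomp}, up to a negligible error.
\end{lemma}

\begin{proof}
For $m=k$ the contribution is exactly $Z_k$. Let $m<k$ and fix $Q\in\mathcal R_m$. The regular $P\in\M(\pi)$ with $\hat P=Q$ are obtained by inserting the closed pairs, outer ones first. Each insertion consists in choosing the vertex reached by the initial step. This is a row if that step is even, and a column if it is odd. The only constraint is that the new edge avoid the classes already used, which excludes at most $2k\rho$ vertices. The number of such $P$ is therefore
$$n^{k-m}\big(\kappa_n^i\mu_n^{k-m-i}+O(\rho/n)\big),$$
uniformly in $Q$. The error terms are deterministic weights. By \eqref{Zw} their contribution has second moment $O((\rho/n)^2\rho^{4m}b)$, which is negligible.
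\end{proof}

\section{Covariances and Chebyshev polynomials}\label{chebyshev}

The pairs $(\pi,J)$ that remain are determined by their systems of closed pairs. These are the non-crossing half pair partitions of $[2k]$ with $2m\ge2$ open points, and their enumeration is known \cite{KMS}, \cite[Appendix]{FLS}. We recall the argument.

Every subset of $[2k]$ of size $k-m$ is the set of initial steps of exactly one such system. Indeed, if the subset is nonempty, some element is followed cyclically by a non-element. These two steps must form a closed pair, because a nonempty inner arc begins with an initial step. Remove them and proceed by induction. So there are $\binom ki\binom k{k-m-i}$ systems with $i$ even initial steps.

\begin{proof}[Proof of Theorem \ref{main}(b)]
By \eqref{basic} and Lemmas \ref{cross}, \ref{irregular} and \ref{regular}, up to a negligible error,
\begin{equation}\label{expansion}
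(\tr\W^k)^\circ=\sum_{m=1}^kg_{k,m}Z_m,\qquad g_{k,m}:=\sum_{i=0}^{k-m}\binom ki\binom k{k-m-i}\kappa_n^i\mu_n^{k-m-i}.
\end{equation}
Substitute $x=z(1+\kappa_n/z)(1+\mu_n/z)$. Then $\Gamma_{m,n}(x)=z^m+(\kappa_n\mu_n/z)^m$, while the coefficient of $z^m$ in $x^k$ is $g_{k,m}$. Hence $x^k-\sum_{m=1}^kg_{k,m}\Gamma_{m,n}(x)$ is constant, and
$$(\tr\W^k)^\circ=\sum_{m=1}^kg_{k,m}\Theta_m$$
holds exactly. The $g_{k,m}$ are bounded and $g_{k,k}=1$. Comparing with \eqref{expansion}, we find by induction on $k$ that $\Theta_k-Z_k$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The first bound is \eqref{Zw}. The second is a quantitative form of the dihedral reduction in \cite{FLS,SSB}. Let $k\ge2$, and let $g$ in \eqref{V} be non-dihedral. Then $g(l)$ and $g(l+1)$ are non-adjacent for some $l$. Choose all vertices of $P$ except the one between steps $l$ and $l+1$, in $O(n^{2k-1})$ ways. Removing the steps $g(l),g(l+1)$ from $P'$ leaves two nonempty arcs in which all classes are known. By (R2) and (R1) there are at most $b^2\rho^{2k-4}$ choices for $P'$. The class of $P_l$ is now known, which leaves at most $\rho$ choices for the last vertex. So $g$ contributes $O(b^2\rho^{2k}/n)$.
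\end{proof}

\section{Smooth test functions}\label{smooth}

We now prove Theorem \ref{smooththm}. Let $\tilde f(x)=f(x^2)$ and $F=\tr\tilde f(H)$, so that $F^\circ=2(\tr f(\W))^\circ$. By hypothesis, $\ell:=b\rho^2/n$ is bounded by a negative power of $n$. Since $\rho\le b$, we also have $\rho/\sqrt n\lesssim n^{-1/6}$.

\begin{lemma}\label{smoothdiff}
$\Lambda_F\prec\ell$.
\end{lemma}

\begin{proof}
Let $\phi$ be a Schwartz function, and let $A,D$ be Hermitian. Write $\phi$ as a Fourier integral and iterate Duhamel's formula
$$e^{\mathrm i\tau(A+D)}=e^{\mathrm i\tau A}+\mathrm i\int_0^\tau e^{\mathrm iuA}De^{\mathrm i(\tau-u)(A+D)}\,du .$$
This gives, in operator norm,
\begin{equation}\label{dyson}
\phi(A+D)=\phi(A)+\sum_{l=1}^{29}\int A_0DA_1\cdots DA_l\;d\mathfrak m_l+O(\|D\|^{30}).
\end{equation}
Here the $\mathfrak m_l$ are finite complex measures that depend only on $\phi$. The matrices $A_0,\ldots,A_l$ are unitary and depend only on $A$ and the integration variable. Below we always have $\|D\|\prec n^{-1/6}$ by \eqref{norms}, so the remainder is $\prec n^{-5}$.

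Expand $K^F_{ij}$ around $H$ by \eqref{dyson}. As in Section \ref{differences}, only words that contain both $D_i$ and $D_j'$ survive. Lemma \ref{words} applies with $1\le R\prec1$, $L^2\prec\rho$ and $\delta^2\prec b/n$. The remainders form a matrix of size $O(n^2)$ with entries $\prec n^{-4}$. Hence $\|K^F\|\prec b\rho/n$.

By \eqref{first} it remains to bound $h(\xi_j):=\E(F-\tr\tilde f(H-X_j)\mid\xi_j)$. Expanding around $H-X_j$, we get
$$h(\xi_j)-\tr\big(X_j\,\E\tilde f'(H-X_j)\big)\prec b/n .$$
The matrix $X_j$ has at most $2b$ nonzero entries, each $\prec n^{-1/2}$. So it suffices to show that every entry of $\E\tilde f'(H-X_j)$ is $\prec\rho^2/\sqrt n$.

Fix standard basis vectors $v,w$ and put $\psi(A)=v^*\tilde f'(A)w$. This is an odd function of $A$, because $\tilde f$ is even. Take independent signs $\epsilon_i$ that equal $1$ with probability $\theta$, and put
$$H_\theta=\sum_{i\ne j}\epsilon_iX_i,\qquad\Psi(\theta)=\E\psi(H_\theta).$$
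The entry in question is $\Psi(1)=-\Psi(0)$, so it is enough to bound
$$\Psi'(\theta)=\sum_{i\ne j}\E\big[\psi(H_\theta-\epsilon_iX_i+X_i')-\psi(H_\theta-\epsilon_iX_i-X_i')\big].$$
Expand around $H_\theta$ into words in $X_i$ and $X_i'$. Words with an even number of letters $X_i'$ cancel, and words with exactly one have mean zero. Every other word $E_1\cdots E_l$ has $l\ge3$. Its integrand is bounded by
$$\big(\|X_i\|\vee\|X_i'\|\big)^{l-2}\,|E_1A_0^*v|\,|E_lA_lw| .$$
The unitaries do not depend on $i$. By Cauchy-Schwarz and \eqref{norms}, the sum over $i$ is $\prec(\rho/\sqrt n)\rho$, uniformly in $\theta$. The remainders add up to $\prec n^{-3}$.
\end{proof}

Lemma \ref{stein} does not apply to $F$, so we finish with a martingale argument.

\begin{proof}[Proof of Theorem \ref{smooththm}]
Let $\mathcal F_j$ be generated by $\xi_1,\ldots,\xi_j$. Put $\varsigma=\sd F$ and $v_j=\Var(F\mid\mathcal F_j)$. The martingale differences of $F$ are $d_j=\E(\Delta_jF\mid\mathcal F_j)\prec\ell$. We claim that also
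\begin{equation}\label{vj}
(\sqrt{v_j}-\E\sqrt{v_j})_+\prec\ell .
\end{equation}
Let $\E_*$ be the conditional expectation given $(\xi_i,\xi_i'')_{i\le j}$. If $v_j=0$, then $\Delta_i''\sqrt{v_j}\le0$. Otherwise put $U=(F-\E_*F)/\sqrt{v_j}$ and $c_i=\E_*(U\Delta_i''F)$ for $i\le j$. Cauchy-Schwarz gives $\Delta_i''\sqrt{v_j}\le c_i$. By Cauchy-Schwarz again, and Efron-Stein in the coordinates $l>j$,
$$|c|^2=\E_*\Big(U\sum_{i\le j}c_i\Delta_i''F\Big)\le\Big(\E_*\sum_{l>j}\Big(\sum_{i\le j}c_iK^F_{il}\Big)^2\Big)^{1/2}\le|c|\,\big(\E_*\|K^F\|^2\big)^{1/2}.$$
So \eqref{vj} follows from \eqref{bblm} and Lemma \ref{smoothdiff}.

Since $\E\sqrt{v_j}\le\sqrt{\E v_j}\le\varsigma$, there is a variable $\zeta\prec\ell$ such that $|d_j|\le\zeta$ and $v_j\le\E v_j+2\varsigma\zeta+\zeta^2$ for all $j$. Let $S=\sum_jd_j^2$, so that $\E S=\varsigma^2$. Using $v_j=\E(\sum_{l>j}d_l^2\mid\mathcal F_j)$, we obtain
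$$\E S^2=\sum_j\E d_j^4+2\sum_j\E(d_j^2v_j)\le\varsigma^4+\E\big(S(3\zeta^2+4\varsigma\zeta)\big).$$
Now $\|\zeta\|_4=o(\varsigma)$. Hence $\Var S\le(\varsigma^2+\sd S)\,o(\varsigma^2)$, that is, $\sd S=o(\varsigma^2)$. We have shown that $\max_j|d_j|/\varsigma\to0$ and $\sum_jd_j^2/\varsigma^2\to1$ in $L^2$. Under these two conditions, the martingale CLT \cite[Theorem 3.2 and the remarks after it]{HH} states that $\sum_jd_j/\varsigma$ converges to $\mathcal N(0,1)$.
\end{proof}

\section{Examples at the thresholds}\label{examples}

This section proves Theorem \ref{sharp}, and $b$ now denotes the parameter in that theorem. Random signs are symmetric, all the basic random variables of a construction are independent, and $n$ is large.

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
Let $s=t=n$. Cut $\lfloor n/b\rfloor$ classes of size $b$ from each cyclic diagonal, $N_0=n\lfloor n/b\rfloor$ in all. The remaining positions are singletons and carry random signs. In each of the $N_0$ classes $\mathcal C$, take random signs multiplied by $\sqrt{\eta_{\mathcal C}}$, where
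$$\eta_{\mathcal C}=1+\frac nb\Big(I_{\mathcal C}-\frac1{N_0}\Big)\ge0$$
and $I_{\mathcal C}$ is Bernoulli with mean $1/N_0$. Then $\E\eta_{\mathcal C}=1$. Moreover $\E\eta_{\mathcal C}^q\le1+(1+n/b)^q/N_0$ is bounded, because $n/b=n^{o(1)}$. Finally $(\tr\W)^\circ=\sum_{\mathcal C}I_{\mathcal C}-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(b)]
Let $\varrho=\lceil n^\gamma\rceil$ and $u=\lceil n^{\alpha-\gamma}\rceil$. Then $u\varrho^k/n\to1$ and $u\varrho=o(n)$. Let $R$ be a $u\times(n-u)$ matrix of random signs, and let $\zeta$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Form an $n\times n$ matrix $A$ from $\varrho$ copies of each row of $(R,\ \zeta\,\mathrm{Id}_u)$, followed by zero rows. Let $A'$ have entries $\pm(2-\E A(p,q)^2)^{1/2}$ with random signs, and put
$$\Y=\frac12\begin{pmatrix}A+A'&A-A'\\A-A'&A+A'\end{pmatrix}.$$
The entries are bounded and have variance $\frac12$. The natural classes have $\beta_2=4u\varrho$ and $\beta_3=2\varrho$. As $\Y$ is orthogonally conjugate to $A\oplus A'$,
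$$\tr\W^k=\varrho^k\tr\big(S+\zeta^2/n\big)^k+\tr(A'A'^*/n)^k,\qquad S:=RR^*/n .$$
The last term has bounded variance by \eqref{decomp}--\eqref{basic}, which do not use that the entries have equal variances.

Fix $l\ge1$ and expand $\tr S^l$ into circuits. A circuit with nonzero mean has at most $l+1$ vertices. Those with one row contribute $u(1-u/n)^l$, and the others $O(u^2/n)$. So $\E\tr S^l=u+o(u)$. If two circuits have nonzero covariance, their union is connected and has at most $2l$ edges. It also contains a cycle, since a circuit on a tree has $a(P)=1$. So it has at most $2l$ vertices, at least two of them rows, and $\Var\tr S^l\lesssim u^2/n^2$.

The binomial formula now gives
$$(\tr\W^k)^\circ=\Xi_n+k(\zeta^2-\tfrac12)+o(1)\quad\text{in }L^2,$$
where $\Xi_n$ is centered, is independent of $\zeta$, and has bounded variance. Thus $\Var\tr\W^k\asymp1$, and the characteristic function at $\pi/k$ tends to zero. A Gaussian characteristic function has no zeros.
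\end{proof}

In the remaining examples $s=t=n$ and $\sigma=1$, so that
$$\Theta_1=Z_1=(\tr\W)^\circ,\qquad\Theta_2=(\tr\W^2-4\tr\W)^\circ .$$

\begin{proof}[Proof of Theorem \ref{sharp}(c)]
Round $b$ up to a power of $2$. We may assume that $n=db$ for an integer $d$: otherwise we use matrices of size $b\lceil n/b\rceil$, and the change of normalization multiplies $\Theta_k$ and $Z_k$ by factors that tend to $1$. Let $G$ be the vector space over $\mathbb F_2$ with $b$ elements. Index rows and columns by $[d]\times G$, and put
\begin{equation}\label{blocks}
a\big((i,x),(j,y)\big)=\theta_{ij}(x)\,\theta'_{ij}(y)\,\omega_{ij}(x+y).
\end{equation}
The $\omega_{ij}(z)$ are standard real Gaussians, and $\theta,\theta'$ are deterministic signs to be chosen. Each Gaussian defines a class, so $\beta_2=b$, $\beta_3=1$ and $\beta_0=0$.

We have $\tr\W=(b/n)|\omega|^2$, and hence $\Var\Theta_1=2b$. In Wick's formula for $n^2\,\E\tr\W^2$, each of the two pairings of adjacent steps gives $n^3$. The third pairing requires rows $(i,x),(i,x')$ and columns $(j,y),(j,y')$ with $x+y=x'+y'$. The signs then cancel, and it gives $d^2b^3=n^2b$. Thus $\E\tr\W^2=2n+b$. Gaussian integration by parts shows that $\Cov(\Phi(\omega),|\omega|^2)=4\,\E\Phi(\omega)$ for a homogeneous quartic $\Phi$. Therefore
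\begin{equation}\label{cov12}
\Cov(\Theta_2,\Theta_1)=\frac{4b}n(2n+b)-8b=\frac{4b^2}n .
\end{equation}

By \eqref{V}, $n^4V_n(2)$ is a sum over pairs $P,P'\in\mathcal R_2$ that use the same four classes. Each term is the product of the signs along $P$ and $P'$. Every $P$ has $O(b)$ partners $P'$, and $O(1)$ of them pass through any given vertex. Average over all choices of $\theta,\theta'$. Let $P$ have rows $(i,x),(i',x')$ and columns $(j,y),(j',y')$. If $j\ne j'$, its four signs $\theta$ are different variables, so the average vanishes unless $P'$ has the same rows. Likewise, if $i\ne i'$, it vanishes unless $P'$ has the same columns. At most $d^2b^4=n^2b^2$ circuits have $i=i'$ and $j=j'$. So for some choice of signs
$$V_n(2)\lesssim1+b^3/n^2\lesssim b^3/n^2 .$$
By Theorem \ref{main}(b), $\Var\Theta_2\lesssim b^3/n^2$ as well. With \eqref{cov12}, this bounds the correlation from below. Cauchy-Schwarz and \eqref{cov12} give $\Var\Theta_2\ge8b^3/n^2$.
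\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(d)]
Let $r=b\lfloor n/(2b^2)\rfloor\asymp n/b$. Divide an $r\times n$ array into bands of $b$ rows, and each band into $n$ cyclic diagonals. Attach a random sign to each diagonal, and let $\zeta_{pq}$ be the sign of the diagonal through $(p,q)$. Fill the array with further random signs multiplied by $\sqrt{1+\zeta_{pq}}$. Let $\Y$ consist of two copies of this array and $n-2r$ rows of random signs. Then $\beta_2=2b$, $\beta_3=2$ and $\beta_0=2rn$. Also
$$\Theta_1=\frac2n\sum_{p\le r,\,q\le n}\zeta_{pq},\qquad\Var\Theta_1=\frac{4rb}n\asymp1 .$$

Let $p,p'$ run over the rows, with each duplicated row listed once. Let $m_p\in\{1,2\}$ be the multiplicities, and put $\eta_{pq}=a(p,q)^2$. Then
$$n^2\,\E(\tr\W^2\mid\zeta)=\sum_pm_p^2\Big(\sum_q\eta_{pq}\Big)^2+\sum_{p\ne p'}m_pm_{p'}\sum_q\eta_{pq}\eta_{p'q}.$$
The part of this that is odd in $\zeta$ is $(12n-8)\sum\zeta_{pq}$. Hence $\Cov(\Theta_2,\Theta_1)=(2-4/n)\Var\Theta_1$.

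A circuit in $\mathcal R_2$ carries four different entry signs, each of which occurs at no more than two positions. So it is correlated with only $O(1)$ circuits, and $V_n(2)\lesssim1$. Theorem \ref{main}(b) gives $\Var\Theta_2\lesssim1$, and the claim follows as in (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(e)]
Use \eqref{blocks} with $\theta\equiv1$, and average over $\theta'$ only. Every term of \eqref{V} has a nonnegative average. The circuits with $i\ne i'$ contribute $O(1)$ as before, and $O(bn^3)$ circuits have $i=i'$. So the average of $1+V_n(2)$ is $O(b^2/n)$.

Conversely, there are $\asymp bn^3$ circuits $P$ with $i=i'$, $x\ne x'$ and $j\ne j'$, and they all lie in $\mathcal R_2$. For $z\in G$, define $P'$ by replacing $(x,y,x',y')$ with
$$(x+z,\ y+z,\ x'+z,\ y'+x+x'+z).$$
Then $P'$ uses the classes of $P$ with the third and fourth interchanged. This permutation is not dihedral, and both sign products equal $1$. So the average of $V_n(2)-U_n(4)$ is at least a constant times $b^2/n$. For a small fixed $c>0$, the quantity $V_n(2)-U_n(4)-c(1+V_n(2))$ thus has a nonnegative average, and it is nonnegative for some choice of $\theta'$.
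\end{proof}

\begin{remark}
Since $Z_2$ is uncorrelated with $\Theta_1=Z_1$, we have $\E(\Theta_2-Z_2)^2\ge\Cov(\Theta_2,\Theta_1)^2/\Var\Theta_1$. The examples for (c) and (d) therefore attain the terms $\beta_2^3/n^2$ and $\beta_0\beta_2/n^2$ of Theorem \ref{main}(b) up to constants.
\end{remark}

\end{document}
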